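# Continuous-time limits of feedback Stackelberg-Nash equilibria in linear-quadratic difference games with terminal feasibility constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether leadership in a quasi-hierarchical difference game still matters when the periods become short. We consider linear-quadratic games whose simultaneous stages have quadratic equilibrium costs and restrict the state only at the terminal instant, through $q$ linear equations that the players can jointly meet. A rank test singles out finitely many *contested* periods before the deadline. For small cross weights on the controls and horizons below a Riccati escape time, we show that the feedback Stackelberg-Nash (FSN) equilibrium converges whenever one player leads in all contested periods, whatever the order of moves elsewhere. The limit is a feedback Nash equilibrium, and it depends on who leads if and only if a contested period exists. For generic systems with $m$ sequential controls in total, leadership therefore vanishes when $m$ divides $q$. Otherwise, the limit is decided by who leads in a single period, the $\lceil q/m\rceil$-th from the end. Finally, in a scalar game with an inequality constraint and cross weight $\rho\in[0,1)$, we show that the leader's advantage persists exactly when $\rho<1/3$.

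## I. Introduction

A discrete-time model of dynamic competition must specify who moves first within a period. Simultaneous moves lead to the feedback Nash equilibrium, and sequential moves lead to the feedback Stackelberg equilibrium [2]. Since the length of a period is often a modeling convention, it is important to know which effects of leadership remain when it shrinks.

Mohapatra, Reddy and Zaccour [1] introduced *quasi-hierarchical* games. In each period, a leader and then a follower choose controls that move the state. Both players then choose further variables simultaneously, under constraints that depend on the state. In the duopoly computed in [1], the leader does better than under simultaneous play.

Two features of their linear-quadratic (LQ) model pull in opposite directions. First, the costs contain no product of the two sequential controls. The leader influences the follower only by moving the state, which she can barely do within a short period. Second, the simultaneous stage must be feasible, and this couples the sequential controls implicitly [1, Remark II.1]. The model does not assign the task of securing feasibility to either player.

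As an example, consider two firms that must jointly deliver a given cumulative output and dismantle their capacities by a deadline. Each pays a quadratic cost for adjusting its capacity, starting from zero. We will see that the firm that leads in the *second-last* period does nothing, and its rival delivers everything. This holds even if the rival leads in every other period, and however short the periods are. Our objective is to determine when such an effect occurs and which periods produce it.

### A. Related literature

Başar and Haurie [3] obtained the continuous-time feedback Stackelberg solution as a limit of discrete-time games. Rubio [4] showed that it coincides with the feedback Nash solution when the controls do not interact instantaneously. These are the closest results to ours. Under a terminal constraint, the limiting *equations* still coincide, but they can have several singular solutions, and the order of moves selects among them.

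Feedback equilibria of constrained difference games are studied at a fixed period length in [1], [5]–[7], and open-loop Stackelberg equilibria in [8]. Alternating leadership appears in [9]. The influence of the last move is familiar from finite-horizon bargaining [10], and free riding under alternating contributions is studied in [11]. For one decision maker, Riccati equations with singular terminal conditions are treated in [12]. To our knowledge, the dependence of the continuous-time limit on the order of moves has not been characterized under terminal constraints.

We borrow two tools from linear systems theory. The ordered selection of columns of a controllability matrix is due to Luenberger [13] and Popov [14]. The short-time scaling of controllability Gramians is that of Seidman [15].

### B. Contributions

We make three contributions. The first two concern LQ games whose simultaneous stages have quadratic equilibrium costs and impose only linear terminal equations on the state (Assumption II.1).

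First, we define contested periods by a rank condition. For generic systems there is at most one, and its existence is decided by divisibility (Proposition III.1).

Second, suppose that the cross weights are small, the horizon is below an escape time, and one player leads in all contested periods. We prove that the FSN solution converges, with a rate, to a feedback Nash equilibrium of the constrained differential game. The limit depends on the leader exactly when a contested period exists (Theorem V.1). The state costs may be indefinite.

Third, we solve the limit of a scalar game with an inequality constraint for all cross weights in $[0,1)$ (Proposition VI.1). The sharp threshold $1/3$ shows that some bound on the cross weights is necessary.

Section II describes the game, and Section III introduces contested periods. Section IV analyzes the backward recursion near the deadline, and Section V proves the main theorem. Section VI gives two illustrations, and Section VII concludes.

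**Notation:** A prime denotes transposition, $\mathrm{col}$ vertical stacking, and $\oplus$ a block diagonal sum. We write $\|y\|_M^2=y'My$ and $\tau^\Gamma=e^{\Gamma\log\tau}$. If $i\in\{1,2\}$ is a player, then $j$ is her opponent. Blocks of dimension zero are omitted. Estimates on linear and quadratic forms refer to their coefficients.

## II. Preliminaries

### A. Dynamic game with feasibility constraints

Divide $[0,T]$ into $K$ periods of length $h=T/K$. The state $x_k\in\mathbb R^n$ evolves according to
$$x_{k+1}=x_k+h(Ax_k+B^1u_k^1+B^2u_k^2),\qquad u_k^i\in\mathbb R^{m_i},\ m_i\ge1.\tag{1}$$
Put $B=[B^1\ B^2]$, $m=m_1+m_2$ and $A_h=I+hA$. At each instant $k=0,\dots,K$, the players simultaneously choose $v_k=(v_k^1,v_k^2)$ from
$$\mathsf V_k(x_k)=\{v\mid M_k^ix_k+N_k^iv+r_k^i\ge0,\ i=1,2\}.$$
Sign constraints on $v$, if any, are among these inequalities. Player $i$ minimizes the separable cost
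$$J_i=\frac h2\sum_{k=0}^{K-1}\big(|u_k^i|^2+u_k^{j\prime}R^iu_k^j\big)+\sum_{k=0}^Kg_k^i(x_k,v_k).\tag{2}$$
A positive definite weight on a player's own control can always be normalized as in (2). The *cross weights* $R^i$ are symmetric, and we put $\rho=\max_i\|R^i\|$.

**Assumption II.1.** There are symmetric matrices $Q^i,G^i$ and a matrix $C\in\mathbb R^{q\times n}$ with $q\ge1$, all independent of $h$, such that:

1. $\mathsf V_k(x)\neq\emptyset$ for all $x$ when $k<K$, and $\mathsf V_K(x)\ne\emptyset$ if and only if $Cx=0$.
2. Whenever it is feasible, the simultaneous stage has a unique equilibrium. Its cost to player $i$ is $\frac h2x'Q^ix$ for $k<K$ and $\frac12x'G^ix$ for $k=K$.
3. The columns of $CB,CAB,CA^2B,\dots$ span $\mathbb R^q$.

**Remark II.1.** For example, the earlier stages may be unconstrained, diagonally strictly convex quadratic games, while the last stage imposes balance equations $Nv_K=Mx_K$ with $N$ of full column rank. The constraints $0\le v_K^1\le Cx_K$ and $0\le v_K^2\le -Cx_K$ also give the terminal set in item 1. Affine terms and nonzero targets are handled by appending a constant state. Running capacity constraints, as in the duopoly of [1], generally give piecewise quadratic costs and are not covered.

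### B. Order of moves and the FSN solution

We number the periods backward. *Period $l$* runs from instant $K-l$ to instant $K-l+1$, so period 1 is the last. A state is *viable* if some controls take it to $\ker C$ in the remaining periods. A pair $(u^1,u^2)$ is *admissible* if the next state is viable. When $CB$ has full row rank, these are the admissible sets of [1, eq. (5)]. In general, they carry the same requirement backward in time.

**Definition II.1 (Schedule).** A schedule specifies, for each period, whether player 1 leads, player 2 leads, or $u^1$ and $u^2$ are chosen simultaneously.

In [1], player 1 leads in every period.

**Definition II.2 (FSN solution).** An FSN solution is obtained by backward induction at every viable state, with each player minimizing her current cost plus her continuation value. The variables $v_k$ form the equilibrium of the simultaneous stage. A leader optimizes over the announcements that admit an admissible response, anticipating the follower's optimal response, which must be unique. If there is no leader, the pair $(u^1,u^2)$ is admissible and neither player has a profitable admissible deviation.

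This is the recursion of [1, Definition III.1 and Theorem IV.1], extended to schedules. We do not use the parametric reformulation given there.

### C. Limiting differential game

The associated differential game has dynamics $\dot x=Ax+Bu$ and costs
$$\tfrac12x(T)'G^ix(T)+\tfrac12\int\big(x'Q^ix+|u^i|^2+u^{j\prime}R^iu^j\big)dt.$$
A play is *feasible* if $u$ is square integrable and $Cx(T)=0$. A pair of feedback laws on $[0,T)$ is a *feedback Nash equilibrium* if, from every initial time and state, it generates a feasible play and no unilateral deviation that generates a feasible play is profitable.

With time to go $\tau=T-t$, the usual coupled Riccati equations [2] are
$$\frac{dS^i}{d\tau}=Q^i+S^iA_S+A_S'S^i+S^iB^iB^{i\prime}S^i+S^jB^jR^iB^{j\prime}S^j,\tag{3}$$
where $A_S=A-B^1B^{1\prime}S^1-B^2B^{2\prime}S^2$. They do not involve the order of moves.

## III. Contested periods

Let $\mathcal F_0=\{0\}$ and, for $l\ge1$, define
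$$\mathcal F_l^i=\mathcal F_{l-1}+\operatorname{im}CA^{l-1}B^i,\qquad \mathcal F_l=\mathcal F_l^1+\mathcal F_l^2.$$
Let $\nu$ be the least index with $\mathcal F_\nu=\mathbb R^q$. The columns of $CA_h^pB$, $p<l$, also span $\mathcal F_l$. Hence $x$ is viable with $l$ periods to go if and only if
$$CA_h^lx\in\mathcal F_l.\tag{4}$$

**Definition III.1 (Contested period).** Period $l$ is *contested* if
$$\omega_l:=\dim(\mathcal F_l^1\cap\mathcal F_l^2)-\dim\mathcal F_{l-1}>0.$$
A schedule has *type* $\lambda\in\{1,2\}$ if player $\lambda$ leads in every contested period.

A contested period is the last opportunity to correct some terminal error that either player could correct. Only periods $l\le\nu$ can be contested. If none is, every schedule has both types.

**Proposition III.1.** *Let $1\le q\le n$. For $(A,B,C)$ outside a proper algebraic set, $\nu=\lceil q/m\rceil$ and no period other than $\nu$ is contested. Period $\nu$ is contested if and only if $m$ does not divide $q$.*

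*Proof.* Write $q=(\mu-1)m+r$ with $1\le r\le m$. For a set of $r$ inputs, form the square matrix consisting of $CB,\dots,CA^{\mu-2}B$ and the corresponding $r$ columns of $CA^{\mu-1}B$. Its determinant is a nonzero polynomial in the data. To see this, take $C=[I\ 0]$ and arrange the first $q$ coordinates in integrator chains, of length $\mu$ for the chosen inputs and $\mu-1$ for the others.

If none of these determinants vanishes, then $\nu=\mu$ and $\omega_l=0$ for $l<\nu$. Moreover,
$$\omega_\nu=\min(m_1,r)+\min(m_2,r)-r=\min(m_1,m_2,r,m-r).$$
This is zero exactly when $r=m$. ∎

## IV. Recursive formulation near the deadline

The value matrices are unbounded near the deadline as $h\to0$. In this section, we rescale the game to remove this singularity and solve its leading part explicitly. Assumption II.1 holds throughout.

### A. One-period games

Consider a game with a parameter $\xi$ in a subspace, costs that are quadratic forms in $(\xi,w^1,w^2)$, and a shared constraint
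$$N\xi+\Lambda^1w^1+\Lambda^2w^2=0.$$
Here $[\Lambda^1\ \Lambda^2]$ has full row rank, or there is no constraint. We allow simultaneous moves only if $\operatorname{im}\Lambda^1\cap\operatorname{im}\Lambda^2=\{0\}$, in which case the feasible set is a product.

With a leader, call the game *regular* if the follower's Hessian is positive definite on her feasible directions, and the same holds for the leader after substituting the response. With simultaneous moves, call it regular if each player's own Hessian is positive definite on her feasible directions and the joint first-order system is nonsingular.

**Lemma IV.1.**

1. *A regular game has a unique solution, which is linear in $\xi$. For a fixed constraint, regularity is an open condition on the costs, and the solution and values depend smoothly on the costs.*
2. *Suppose that there is no constraint and that $w^i$ enters cost $i$ only through $\frac12|w^i|^2+w^{i\prime}L^i\xi$. Then the game is regular in all three orders, with solution $w^i=-L^i\xi$. Uniformly over bounded families of such games, a small $O(\varepsilon)$ perturbation of the costs preserves regularity and changes the solution and values by $O(\varepsilon)$.*

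*Proof.* Each feasible set is a translate of a fixed subspace, and the translation can be chosen linear in $\xi$ and in any earlier move. In these coordinates the solution is found from nonsingular linear systems, so item 1 follows from Cramer's rule. In item 2 each action $-L^i\xi$ is strictly dominant, and the own Hessians equal $I$. The uniform estimate follows from item 1 and compactness. ∎

### B. Rescaled game

Change the basis of $\mathbb R^q$ so that $C=\mathrm{col}(C_a)_{a=1}^\nu$ and $\mathcal F_l$ is spanned by the first $l$ coordinate blocks. Then
$$C_aA^pB=0\quad(p<a-1),\qquad \Lambda_a=[\Lambda_a^1\ \Lambda_a^2]:=C_aA^{a-1}B\ \text{ has full row rank},\tag{5}$$
and $\omega_a=\dim(\operatorname{im}\Lambda_a^1\cap\operatorname{im}\Lambda_a^2)$. Choose $C_0$ so that $\bar C=\mathrm{col}(C_0,C)$ is invertible. Choose symmetric $\hat G^i$ with $x'G^ix=\|C_0x\|^2_{\hat G^i}$ on $\ker C$.

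Fix $\theta\in(0,\frac12)$ and put
$$\Gamma=(-\theta I)\oplus\bigoplus_{a=1}^\nu(a-\tfrac12)I.$$
In period $l$, with $\tau=lh\le\bar\tau:=(1+2\|A\|)^{-1}$, define
$$\xi=\mathrm{col}(\xi_a)_{a=0}^\nu=\tau^{-\Gamma}\bar CA_h^lx,\qquad w=\sqrt\tau\,u,\qquad z=C_0A_h^lx.\tag{6}$$

*Constraints.* By (4) and (5), a state is viable exactly when $\xi_a=0$ for $a>l$. At such a state, admissibility means
$$\xi_l+l^{-l}\Lambda_lw=0\quad\text{if }l\le\nu,\tag{7}$$
and imposes nothing if $l>\nu$. These conditions do not depend on $h$.

*Dynamics.* For $l\ge2$, the next rescaled state is
$$\xi^+=(1-1/l)^{-\Gamma}\Big(\xi+\frac1l\beta_l(\tau)w\Big),\qquad \beta_l(\tau)=\sqrt\tau\,\tau^{-\Gamma}\bar C(I+\tau A/l)^{l-1}B.\tag{8}$$
Block 0 of $\beta_l$ is $\tau^{\theta+1/2}b$, where $b=C_0(I+\tau A/l)^{l-1}B$. By (5), block $a\ge1$ is
$$\sum_{p\ge a-1}c_p(l)\,\tau^{p+1-a}C_aA^pB,\qquad c_p(l)=\binom{l-1}{p}l^{-p}.\tag{9}$$

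*Costs.* Drop the terminal cost and add the increment of $\frac12z'\hat G^iz$ to the cost of each period. This subtracts $\frac12z'\hat G^iz$ from the cost-to-go and leaves all optimal decisions unchanged. Since $z^+=z+hbu$, the cost of period $l$ becomes
$$\frac1{2l}\big(|w^i|^2+w^{j\prime}R^iw^j+\pi_l^i\big),\tag{10}$$
where
$$\pi_l^i=\big\|(I+\tau A/l)^{-l}\bar C^{-1}\sqrt\tau\,\tau^\Gamma\xi\big\|^2_{Q^i}+2\tau^{1/2-\theta}\xi_0'\hat G^ibw+\frac\tau l\|bw\|^2_{\hat G^i}.$$

The coefficients $\beta_l$ and $\pi_l^i$ extend continuously to $\tau=0$, where $\pi_l^i=0$. We have
$$0\le \frac1{p!}-c_p(l)\le\frac{p(p+1)}{2l\,p!}.$$
Consequently, uniformly on $[0,\bar\tau]$,
$$\beta_l=\beta+O(1/l),\qquad \pi_l^i=\pi^i+O(1/l).\tag{11}$$
The limits are obtained by replacing the powers of $I+\tau A/l$ with $e^{\pm\tau A}$ and deleting the last term of $\pi_l^i$. Their coefficients are finite sums of nonnegative powers of $\tau$ times entire functions. In particular, they are Lipschitz in $\log\tau$.

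For a pair $P=(P^1,P^2)$ of symmetric matrices, let
$$\mathcal H^i(\xi,w)=\tfrac12\big(|w^i|^2+w^{j\prime}R^iw^j+\pi^i\big)+\xi'P^i(\Gamma\xi+\beta(\tau)w).$$
These costs have the form in Lemma IV.1(2). Let $w^\star$ be the solution, and define a matrix $\bar A$ and a symmetric pair $\mathcal G=(\mathcal G^1,\mathcal G^2)$ by
$$\bar A(P,\tau)\xi=\Gamma\xi+\beta(\tau)w^\star,\qquad \tfrac12\xi'\mathcal G^i(P,\tau)\xi=\mathcal H^i(\xi,w^\star).$$
The map $\mathcal G$ is polynomial in $(P,R^1,R^2)$. Its coefficients are continuous on $[0,\bar\tau]$ and Lipschitz in $\log\tau$.

**Lemma IV.2.** *Let the continuation values be $\frac12\|\xi^+\|_{P^i}^2$. Uniformly for bounded $P$, $\rho\le1$ and $\tau\in[0,\bar\tau]$, period $l$ is regular in all three orders once $l$ is large. Its value matrices are*
$$P+\frac1l\mathcal G(P,\tau)+O(l^{-2}).\tag{12}$$

*Proof.* Subtract $\frac12\xi'P^i\xi$ from the objective of player $i$ and multiply by $l$. By (8), (10) and (11), the result is $\mathcal H^i+O(1/l)$. Apply Lemma IV.1(2). ∎

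### C. Nominal game

The *nominal game* is the rescaled game with $\rho=0$ and with $\tau=0$ in every period. The variable $\xi_0$ affects neither its costs nor its constraints. Put $Y_a=l^{a-1/2}\xi_a$ for $a\ge1$, and $U=w/\sqrt l$. Then (7)–(10) become
$$Y^+=Y+\Phi_lU,\qquad \Phi_l=\mathrm{col}\Big(\tbinom{l-1}{a-1}\Lambda_a\Big)_{a=1}^\nu,$$
with period costs $\frac12|U^i|^2$ and constraints $Y_l+\Lambda_lU=0$ for $l\le\nu$. Block $a$ does not move after period $a$, so these constraints say that $Y$ ends at zero.

We treat schedules of type 1, since type 2 is symmetric. In each block $a$, choose a basis whose second group of vectors spans $\operatorname{im}\Lambda_a^2$. If period $a$ is uncontested, let the first group span $\operatorname{im}\Lambda_a^1$. This change of basis commutes with $\Gamma$ and gives
$$\Lambda_a=\begin{bmatrix}\Lambda_a^{11}&0\\ \Lambda_a^{21}&\Lambda_a^{22}\end{bmatrix}.\tag{13}$$
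Both diagonal blocks have full row rank, and $\Lambda_a^{21}=0$ in uncontested periods.

Let $\eta^i$, $Y^i$ and $\Gamma^i$ collect the $i$-th groups of blocks $1,\dots,\nu$ of $\xi$, $Y$ and $\Gamma$. Partition $\Phi_l$ and $\phi(s)=\mathrm{col}\big(s^{a-1}\Lambda_a/(a-1)!\big)_{a=1}^\nu$ accordingly. Define
$$\Omega^{ii}=\int_0^1\phi^{ii}\phi^{ii\prime}ds,\qquad \Omega^{21}=\int_0^1\phi^{21}\phi^{11\prime}ds.$$
The rows of $\phi^{ii}$ are linearly independent functions, so $\Omega^{ii}$ is positive definite.

**Lemma IV.3.** *Under a schedule of type 1, every period of the nominal game is regular. Player 1 steers $Y^1$ to zero with minimum effort. Player 2 steers $Y^2$ to zero with minimum effort, given the controls of player 1. As $l\to\infty$, the value matrices converge to the pair $P_\star$ defined by*
$$\xi'P_\star^1\xi=\|\eta^1\|^2_{(\Omega^{11})^{-1}},\qquad \xi'P_\star^2\xi=\big\|\eta^2-\Omega^{21}(\Omega^{11})^{-1}\eta^1\big\|^2_{(\Omega^{22})^{-1}}.\tag{14}$$

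*Proof.* We use induction on $l$, starting from zero continuation values. Suppose that play after period $l$ is as stated. Both continuation values are then nonnegative quadratic forms. That of player 1 depends only on $Y^1$, which $U^2$ cannot move.

For $l\le\nu$, the constraints are
$$Y_l^1+\Lambda_l^{11}U^1=0,\qquad Y_l^2+\Lambda_l^{21}U^1+\Lambda_l^{22}U^2=0.$$
In a contested period player 1 leads. Since $\Lambda_l^{22}$ is onto, only the first equation restricts her. In an uncontested period the two equations are decoupled.

Thus, in every period, neither the objective nor the feasible set of player 1 involves $U^2$. She takes the first step of her minimum-effort problem. Her entire control sequence is independent of the actions of player 2, who therefore solves an ordinary minimum-effort problem with a known input.

Both own Hessians are at least $I$. Substituting a follower's response does not change the leader's Hessian: the cost of player 1 does not involve $U^2$, and neither does her response. Under simultaneous moves, the first-order system is block triangular. Hence the period is regular, which completes the induction.

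For $l\ge\nu$, put $\mathcal W^{ii}=\sum_{p=1}^l\Phi_p^{ii}\Phi_p^{ii\prime}$ and $\mathcal W^{21}=\sum_{p=1}^l\Phi_p^{21}\Phi_p^{11\prime}$. By least squares, player 1 uses $-\Phi_p^{11\prime}(\mathcal W^{11})^{-1}Y^1$ in period $p$. Twice the values are therefore given by (14) with $(Y,\mathcal W)$ in place of $(\eta,\Omega)$. Finally,
$$l^{1-a-a'}\sum_{p=1}^l\binom{p-1}{a-1}\binom{p-1}{a'-1}\longrightarrow\frac1{(a+a'-1)(a-1)!\,(a'-1)!},$$
so the rescaled matrices $\mathcal W$ converge to $\Omega$. ∎

**Lemma IV.4.** *Let $\rho=0$. Then $\mathcal G(P_\star,0)=0$. The spectrum of $\bar A(P_\star,0)$ lies in $(-\infty,-\theta]$, and that of $D_P\mathcal G(P_\star,0)$ lies in $(-\infty,-2\theta]$.*

*Proof.* The nominal value matrices converge and satisfy (12). Since $\sum1/l=\infty$, their limit is a zero of $\mathcal G(\cdot,0)$.

Write $\beta(0)=\mathrm{col}(0,\phi(1))=[\beta^1\ \beta^2]$ and $E^i=\beta^i\beta^{i\prime}$. At $\tau=0$,
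$$\bar A=\Gamma-E^1P^1-E^2P^2,\qquad \mathcal G^i=P^i\bar A+\bar A'P^i+P^iE^iP^i.$$
By (13) and (14), $\bar A(P_\star,0)$ is block lower triangular in $(\xi_0,\eta^1,\eta^2)$. Its diagonal blocks are $-\theta I$ and
$$\Gamma^i-\phi^{ii}(1)\phi^{ii}(1)'(\Omega^{ii})^{-1},\qquad i=1,2.$$
Block $(a,a')$ of $\Omega^{ii}$ is that of $\phi^{ii}(1)\phi^{ii}(1)'$ divided by $a+a'-1$. Hence
$$\Gamma^i\Omega^{ii}+\Omega^{ii}\Gamma^i=\phi^{ii}(1)\phi^{ii}(1)'.$$
The last two diagonal blocks thus equal $-\Omega^{ii}\Gamma^i(\Omega^{ii})^{-1}$, whose eigenvalues are at most $-\frac12$.

The derivative of $\mathcal G^i$ in the direction $(X^1,X^2)$ is
$$X^i\bar A+\bar A'X^i-P^iE^jX^j-X^jE^jP^i.$$
Since $P_\star^1\beta^2=0$, the last two terms vanish for $i=1$. The derivative is therefore block triangular, and both diagonal blocks are $X\mapsto X\bar A+\bar A'X$. Each eigenvalue of this map is a sum of two eigenvalues of $\bar A$. ∎

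## V. Continuous-time limit of the FSN solution

We now prove the main result. The contested periods place the rescaled recursion near an attracting point. The order of moves at large $l$ affects only the remainder in (12), and its effect is damped.

**Theorem V.1.** *Let Assumption II.1 hold and let $\alpha\in(0,1)$. There is $\rho_0>0$, independent of $T$ and $h$, with the following property. If $\rho\le\rho_0$, then (3) has solutions $S_{[1]}$ and $S_{[2]}$, with common maximal interval $(0,T^\star)$, $0<T^\star\le\infty$, such that for every $T<T^\star$:*

1. *For all large $K$, the game has a unique FSN solution under every schedule of type $\lambda$. For each $\tau_1>0$, its value matrices and feedback gains in periods with $lh\ge\tau_1$ are*
$$S_{[\lambda]}^i(lh)+O(h^\alpha)\quad\text{and}\quad -B^{i\prime}S^i_{[\lambda]}(lh)+O(h^\alpha),$$
*uniformly over these periods and schedules. In particular, $J_i\to\frac12x_0'S^i_{[\lambda]}(T)x_0$.*
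2. *The laws $u^i=-B^{i\prime}S^i_{[\lambda]}(T-t)x$ form a feedback Nash equilibrium of the constrained differential game.*
3. *If no period is contested, then $S_{[1]}=S_{[2]}$, and all schedules have the same limit. Otherwise $S_{[1]}(T)\ne S_{[2]}(T)$, and the two limiting cost pairs differ for almost every $x_0$.*

*Proof.* Steps 1–5 treat $\lambda=1$. The other type is symmetric.

*Step 1: a contracting ball.* Choose $\alpha<\gamma<2\theta<1$. By Lemma IV.4 and Lyapunov's theorem, there is an inner product on pairs of symmetric matrices such that, for $\rho=0$,
$$\langle X,D_P\mathcal G(P_\star,0)X\rangle<-\gamma\|X\|^2\qquad(X\neq0).$$
Let $\mathcal B$ be the closed ball of radius $\delta$ about $P_\star$. For every sufficiently small $\delta$, continuity provides $\tau_0,\rho_0>0$ such that
$$\begin{aligned}\langle P-\tilde P,\mathcal G(P,\tau)-\mathcal G(\tilde P,\tau)\rangle&\le-\gamma\|P-\tilde P\|^2,\\ \|\mathcal G(P_\star,\tau)\|&\le\alpha\delta/2\end{aligned}\tag{15}$$
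for $P,\tilde P\in\mathcal B$, $\tau\le\tau_0$ and $\rho\le\rho_0$. We may also require that the matrices $\bar A(P,\tau)$ on this set share a strict quadratic Lyapunov function.

Let $L$ be a Lipschitz constant of $\mathcal G$ in $P$ on this set. By (15), the map $P\mapsto P+\mathcal G(P,\tau)/l$ has Lipschitz constant on $\mathcal B$ at most
$$(1-2\gamma/l+L^2/l^2)^{1/2}\le1-\alpha/l\qquad\text{for large }l.\tag{16}$$

*Step 2: the recursion enters the ball and stays there.* Choose $l_0\ge\nu$ such that the nominal value pair of period $l_0$ lies in the interior of $\mathcal B$. Take $l_0$ so large that, for $l>l_0$, both (16) and Lemma IV.2 apply and the remainder in (12) is at most $\alpha\delta/(2l)$.

In the last $l_0$ periods, the constraints (7) are fixed, and the other rescaled data tend to the nominal data as $(h,\rho)\to0$. Apply Lemmas IV.3 and IV.1(1) successively in these periods. After reducing $\rho_0$, and for small $h$, all of them are regular and the actual value pair $P_{l_0}$ lies in $\mathcal B$. This is uniform over schedules, because these periods admit finitely many orders of moves.

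If $P_{l-1}\in\mathcal B$ and $l_0<l\le\tau_0/h$, then period $l$ is regular and
$$\|P_l-P_\star\|\le(1-\alpha/l)\delta+\frac{\alpha\delta}{2l}+\frac{\alpha\delta}{2l}=\delta.$$
So the FSN solution exists uniquely in all these periods, and $P_l\in\mathcal B$.

*Step 3: the singular Riccati solution.* Consider
$$\tau\,\frac{dP}{d\tau}=\mathcal G(P,\tau).\tag{17}$$
By (15), $\mathcal B$ is forward invariant. The distance between two solutions in $\mathcal B$ contracts by at least the factor $(\tau'/\tau)^\gamma$ from $\tau'$ to $\tau$. Hence the solutions that start at $P_\star$ at time $\tau'$ converge locally uniformly, as $\tau'\downarrow0$, to a solution $P:(0,\tau_0]\to\mathcal B$. Applying the invariance argument to smaller balls gives
$$\|P(\tau)-P_\star\|\le\gamma^{-1}\sup_{s\le\tau}\|\mathcal G(P_\star,s)\|.\tag{18}$$

Define $S=S_{[1]}$ by
$$x'S^i(\tau)x=z'\hat G^iz+\xi'P^i(\tau)\xi,\qquad z=C_0e^{\tau A}x,\quad \xi=\tau^{-\Gamma}\bar Ce^{\tau A}x.\tag{19}$$
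Along $\dot x=Ax+Bu$, with $\tau=T-t$ and $w=\sqrt\tau u$, we have $\tau\dot\xi=\Gamma\xi+\beta(\tau)w$. Using (17), we obtain
$$\tfrac12\big(x'Q^ix+|u^i|^2+u^{j\prime}R^iu^j\big)+\frac d{dt}\tfrac12x'S^ix=\frac{\mathcal H^i(\xi,w)-\mathcal H^i(\xi,w^\star)}{\tau}.\tag{20}$$
Minimizing both sides over the control of player $i$ shows that $w^{i\star}$ corresponds to $u^i=-B^{i\prime}S^ix$. The vanishing of (20) at $w^\star$ is then precisely (3). We extend $S$ to its maximal interval.

*Step 4: convergence.* Both $P(\cdot)$ and the coefficients of $\mathcal G$ are Lipschitz in $\log\tau$. Integrating (17) over one period gives
$$P(lh)=P((l-1)h)+\frac1l\mathcal G\big(P((l-1)h),lh\big)+O(l^{-2}).$$
Put $e_l=\|P_l-P(lh)\|$. By (12) and (16), there is a constant $c$, independent of $h$, with
$$e_l\le(1-\alpha/l)e_{l-1}+cl^{-2},\qquad e_{l_0}\le2\delta.$$
We have $(l+1)^\alpha(1-\alpha/l)\le l^\alpha$ and $\sum(l+1)^\alpha l^{-2}<\infty$. Therefore $e_l=O(l^{-\alpha})$. By (6) and (19), the original value matrices satisfy $S_l=S(lh)+O(h^\alpha)$ when $lh$ ranges over a compact subset of $(0,\tau_0]$.

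Now work in the original coordinates. Subtract $\frac12x'S_{l-1}^ix$ from the objective of player $i$ and divide by $h$. As long as $S_{l-1}$ is bounded, the result is
$$\tfrac12\big(x'Q^ix+|u^i|^2+u^{j\prime}R^iu^j\big)+x'S_{l-1}^i(Ax+Bu)+O(h).$$
By Lemma IV.1(2), the period is regular in every order, its gains are $-B^{i\prime}S^i_{l-1}+O(h)$, and $S_l$ is an Euler step for (3) up to $O(h^2)$. The discrete Gronwall inequality keeps $S_l$ within $O(h^\alpha)$ of $S(lh)$, and hence bounded, up to $l=K$. This proves item 1.

*Step 5: the Nash property.* Under the limiting laws, and in the time $s=-\log\tau$, the rescaled state satisfies $d\xi/ds=\bar A(P(\tau),\tau)\xi$ near the deadline. It decays exponentially by Step 1. Since $|u|^2dt=|w|^2ds$, the controls are square integrable, and (19) gives $Cx(T)=0$. The play is therefore feasible.

Along any feasible play, for $a\ge1$,
$$C_ae^{\tau A}x(T-\tau)=-\int_0^\tau C_ae^{sA}Bu(T-s)\,ds=o(\tau^{a-1/2}),$$
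by (5) and the Cauchy-Schwarz inequality. Also $\xi_0=\tau^\theta z\to0$. Thus $\xi\to0$, and $x'S^ix\to x(T)'G^ix(T)$ by (19).

If player $j$ follows her law, then (3) shows that the left side of (20) equals $\frac12|u^i+B^{i\prime}S^ix|^2$ throughout $[0,T)$. Integrating, we find that the cost of player $i$ from $(t,x)$ is
$$\tfrac12x'S^i(T-t)x+\tfrac12\int_t^T|u^i+B^{i\prime}S^ix|^2.$$
This proves item 2.

*Step 6: comparison of the two types.* If no period is contested, every schedule has both types, so item 1 gives $S_{[1]}=S_{[2]}$.

Otherwise, consider the rank of $P_\star^2$ in (14). It equals $\sum_a\operatorname{rank}\Lambda_a^2$ for type 1 and, by symmetry, $q-\sum_a\operatorname{rank}\Lambda_a^1$ for type 2. The difference is $\sum_a\omega_a>0$. The two nominal pairs are therefore distinct in the common coordinates (6), and we may take the two balls in Step 1 disjoint. By (19), $S_{[1]}(\tau)\ne S_{[2]}(\tau)$ for small $\tau$. Distinct solutions of (3) never meet, so they differ at $T$. A nonzero quadratic form vanishes only on a null set, which proves item 3. ∎

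**Remark V.1.** Under the hypotheses of Theorem V.1, consider the generic systems of Proposition III.1. If $m$ divides $q$, fixed leadership, alternating leadership and simultaneous play all have the same limit. If it does not, changing the leader in period $\lceil q/m\rceil$ alone changes the limit, while changing the order of moves in all other periods does not. With one control per player, leadership survives exactly when $q$ is odd.

The next proposition shows that the effect can be as large as the costs themselves.

**Proposition V.1.** *Let Assumption II.1 hold with $\rho=0$. Suppose that $\mathcal F_\nu^2=\mathbb R^q$ and $Cx_0\notin\mathcal F_{\nu-1}$. As $T\downarrow0$, the limiting costs for type 1 satisfy $T^{2\nu-1}J_1\to0$, whereas $T^{2\nu-1}J_2$ tends to a positive number.*

*Proof.* By (18), $P(T)\to P_\star$. In (19), all blocks of $T^{\nu-1/2}\xi$ tend to zero except the last, which tends to $C_\nu x_0\ne0$. Since $\mathcal F_\nu^2=\mathbb R^q$, this block belongs entirely to $\eta^2$. The claim follows from (14). ∎

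For generic systems with $m_1=m_2=1$ and odd $q$, we have $\mathcal F_\nu^1=\mathcal F_\nu^2=\mathbb R^q$. The proposition then applies to whichever player follows in period $\nu$.

## VI. Illustration

### A. A joint delivery contract

We return to the example of the introduction. Let $x^1,x^2$ be the capacities and let $x^3$ be cumulative output minus the contracted amount $D$. We discretize
$$\dot x^1=u^1,\qquad \dot x^2=u^2,\qquad \dot x^3=x^1+x^2,\qquad x_0=(0,0,-D),$$
with $Q^i=G^i=0$ and $\rho=0$. Definition III.1 gives the following table.

| Quantities fixed at the deadline | $q$ | Contested period |
|---|---|---|
| total capacity $x^1+x^2$ | 1 | last |
| delivery $x^3$ | 1 | second-last |
| both capacities | 2 | none |
| both capacities and delivery | 3 | second-last |

In the last row, (9) does not depend on $\tau$, so the game is exactly nominal. By Lemma IV.3, the firm that leads in the second-last period only has to bring its own capacity to zero. It never invests, and its cost is zero.

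Its rival minimizes $\frac h2\sum_l u_{(l)}^2$ subject to $\sum_l u_{(l)}=0$ and $h^2\sum_l(l-1)u_{(l)}=D$, where $u_{(l)}$ is its control in period $l$. For every $K\ge2$, it pays
$$\frac{6D^2}{T^3(1-K^{-2})}.$$

### B. An inequality constraint and a sharp threshold

Let $x_{k+1}=x_k+h(u_k^1+u_k^2)$ be scalar, with $R^1=R^2=\rho$. The only simultaneous decisions are terminal, with constraints $0\le v_K^i\le x_K$ and costs $\frac12(v_K^i)^2$. This stage has zero equilibrium cost and is feasible exactly when $x_K\ge0$. The players must therefore cover an initial deficit $x_0<0$.

**Proposition VI.1.** *Let $0\le\rho<1$ and $x_0<0$, and let player 1 lead throughout. The FSN solution exists and is unique for all $T$ and $K$. As $K\to\infty$,*
$$\frac{J_2-J_1}{J_1+J_2}\to\sqrt{\frac{\max(1-3\rho,0)}{1+\rho}},\qquad J_1+J_2\to\frac{x_0^2}{T\min(2+2\rho,\,3-\rho)}.$$

*Proof.* Treat each period as two successive moves. We show by induction that all values are nonnegative multiples of $\min(x,0)^2/(2h)$. In the last move the follower covers any deficit, which gives her the coefficient $1$ and the leader the coefficient $\rho$.

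At an earlier move, let $a$ be the mover's continuation coefficient and $b$ her opponent's. Her problem is strictly convex, and she moves the state by $-a\min(x,0)/(1+a)$. The coefficients become
$$\hat a=\frac a{1+a},\qquad \hat b=\frac{b+\rho a^2}{(1+a)^2}.\tag{21}$$
This proves existence and uniqueness.

Let $a_l$ and $b_l$ be the coefficients of the follower and the leader with $l$ periods to go. Put $\sigma_l=a_l+b_l>0$, $d_l=a_l-b_l$ and $r_l=d_l/\sigma_l$. Then $d_1=(1-\rho)^2/(1+\rho)>0$. Below, quantities without an index refer to $l-1$. Two applications of (21) give
$$\hat a-\hat b=\frac d{(1+a)^2}+(1-\rho)\hat a^2,\qquad (1+\hat b)^2d_l=\frac d{(1+a)^2}+(1-\rho)(\hat a^2-\hat b^2).$$
It follows that
$$d_l\ge d\,\frac{1+(1-\rho)(\hat a+\hat b)}{(1+a)^2(1+\hat b)^2}>0.\tag{22}$$

Each move (21) lowers the sum of the coefficients by at least $(a+b)a^2/(1+a)^2$. The follower's coefficient is at least $\sigma/2$, so $\sigma_l\to0$. Expanding (21) now yields
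$$\sigma_l=\sigma-\kappa(r)\sigma^2+O(\sigma^3),\qquad d_l=d-(1+\rho)\sigma d+O(\sigma^3),$$
where
$$\kappa(r)=\tfrac12\big(3-\rho-(1+\rho)r^2\big)\in[1-\rho,\tfrac32].$$
Thus $1/\sigma_l-1/\sigma=\kappa(r)+O(\sigma)$, and $\sigma_l$ is of exact order $1/l$. With $f(r)=\frac12\big(1-3\rho-(1+\rho)r^2\big)$, the expansions and (22) give
$$r_l=r+\sigma rf(r)+O(\sigma^2),\qquad r_l\ge r\big(1+\sigma f(r)-O(\sigma^2)\big).\tag{23}$$

Let $F$ be a primitive of $rf(r)$. Then
$$F(r_l)-F(r)=\sigma(rf(r))^2+O(\sigma^2).$$
Since $r_l\in(0,1]$ and $\sum\sigma_l^2<\infty$, the sequence $F(r_l)$ converges and $\sum\sigma_l(r_lf(r_l))^2<\infty$. Since $r_l-r_{l-1}\to0$, the limit points of $r_l$ form an interval on which the nonconstant polynomial $F$ is constant. So $r_l$ converges. Its limit is a zero of $rf(r)$, because $\sum\sigma_l=\infty$.

If $\rho\ge\frac13$, the only such zero is $0$. If $\rho<\frac13$, then $f(0)>0$, and the inequality in (23) prevents the positive sequence $r_l$ from tending to zero. Its limit is then the positive root of $f$. This proves the first formula.

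The second follows from $J_1+J_2=\sigma_Kx_0^2/(2h)$ and $K\sigma_K\to1/\kappa(\lim r_l)$. ∎

**Remark VI.1.** The same recursion describes the constraint $x_K=0$, for which the last period is contested. For $\frac13\le\rho<1$, the limiting costs nevertheless do not depend on who leads. The bound on the cross weights in Theorem V.1(3) therefore cannot be removed.

## VII. Conclusions

We studied FSN solutions of LQ games with short periods, where feasibility of the last simultaneous stage imposes linear equations on the state. For small cross weights and horizons below an escape time, leadership affects the limit exactly when some period is contested. For generic systems, this happens when the number of sequential controls does not divide the number of terminal equations, and a single period then decides the outcome. In a scalar game with an inequality constraint, the advantage disappears when the cross weight reaches $1/3$.

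We have not treated nongeneric systems in which different players lead in different contested periods, where the triangular structure used in Lemma IV.3 can fail. General polyhedral feasibility sets also remain open. Their value functions need not be convex, so the existence of an FSN solution is itself in question.
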